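# A short proof of the optimal lottery theorem under cumulative prospect theory

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery seller can make a profit when buyers give too much weight to rare prizes. Akiyama, Obara, and Kawase determined the most profitable lottery for buyers who follow *cumulative prospect theory (CPT)*. Their model has equally likely tickets, a power value function with exponents in $(0,1)$, and inverse S-shaped probability weighting. Their main theorem is a closed formula for the optimal prizes, proved by constructing Lagrange multipliers and verifying their signs. We prove this theorem, including uniqueness, by one termwise sign comparison and Hölder's inequality. The proof needs no multipliers, concave envelope, or summation by parts. In the same model, we then reduce the whole design problem to maximizing one ratio. This recovers the three-part structure of the optimal lottery, the conditions for finite profit, and the linear-time algorithm.

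## 1 Introduction

In a lottery, a seller announces a price and a list of prizes, and each buyer decides whether a randomly drawn ticket is worth that price. The seller profits only if the average ticket loses money. The best design therefore depends on why buyers accept such a bet.

Cumulative prospect theory [12] offers an explanation. Buyers value gains and losses differently, and they give extra weight to extreme outcomes. Akiyama, Obara, and Kawase [1] solved the seller's problem for such buyers. When the optimal profit is positive and finite, the optimal lottery consists of equal losses, a block of equal gains, and a sequence of increasing gains.

The core of their result is the formula for the gains [1, Theorem 6]. Its difficulty comes from the order constraints. The weight of a prize depends on its rank, so the prizes must stay sorted, whereas the weights are not monotone in the rank.

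### 1.1 Our contributions

We work in the model of [1], recalled in Sections 2 and 3. The characterizations are due to [1], and our contribution is the proofs.

We first prove the formula for the gains, with uniqueness and the optimal value (Theorem 2). The formula replaces the first $J$ weights $h_j$ by their mean $m$. On this block, $h_j-m$ changes sign at most once, at an index $k$. Hence every sorted vector $y$ satisfies
$$(h_j-m)(y_j-y_k)\le 0\qquad(1\le j\le J).$$
Adding these inequalities disposes of all the order constraints, and Hölder's inequality finishes the proof.

We next solve the whole design problem by one chain of inequalities (Theorem 8). It replaces the two upper levels of the three-level optimization in [1], as well as the separate argument that excludes zero outcomes. It also shows that, when the gain exponent $\alpha$ is smaller than the loss exponent $\beta$, the winners' net gains are exactly the fraction $\alpha/\beta$ of the losers' losses.

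Finally, we give short proofs of the linear running time, counting arithmetic operations and evaluations of the weighting functions, and of the form of the losses under a price cap. No result of [1] is used. The only outside tools are the inequalities of Hölder and Jensen [5] and, for the price cap, elementary facts about polytopes.

### 1.2 Related studies

Quiggin [10] studied lottery design under rank-dependent utility. Phade and Anantharam [9] extended his structural results to resource allocation with nonnegative outcomes. Azevedo and Gottlieb [2] showed that a seller facing prospect theory buyers may earn an unbounded profit.

The only proof we know that was written for Theorem 2 is the one in [1]. It constructs $n+1$ multipliers for $n$ gains and checks the Karush–Kuhn–Tucker (KKT) conditions, separately for $J<n$ and $J=n$.

The theorem can also be derived from the general theory of order constraints. This theory appears as Halperin's level function [4] (see [3] for sequences), Myerson's ironing [8], and the concave envelope method of Xia and Zhou [13]. Its shortest form known to us is Xu's relaxation argument [14]. On that route, one constructs the concave envelope of the cumulative weights, compares the two objectives by summation by parts, and checks that the relaxation is tight. To reach Theorem 2, one must then identify the envelope in terms of $J$. Tokarski [11] avoids envelopes in screening problems by truncating the relaxed solution.

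We borrow from the relaxation method the plan of changing the weights and then dropping the order constraints. The envelope, its identification, and the summation by parts are all replaced by the termwise inequality above. The general theory covers arbitrary weights, whereas our argument uses the shape assumed in [1]. Table 1 compares the approaches.

**Table 1.** Proofs of the formula for the gains.

| | Object constructed | Treatment of the order constraints |
|---|---|---|
| Akiyama et al. [1] | $n+1$ multipliers | KKT verification in two cases |
| Envelope method [3, 4, 13, 14] | Concave envelope, then identified with $J$ | Summation by parts |
| **This work** | One index $k$ | Termwise signs |

Deriving an inequality from a single sign change is classical; see Karlin and Novikoff [7]. The sign pattern of $h_j-m$ also occurs in [1], as that of the successive differences of the multipliers. For the losses, we use the extreme-point idea of [1]. It appears earlier in the portfolio theory of Jin and Zhou [6], who also separate gains from losses and obtain a ratio criterion for power utilities. Zhang, Jin, and Zhou [15] treat bounded losses in that setting.

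## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. There are $N\ge2$ equally likely tickets. The outcome of a ticket is its prize minus the ticket price. A *lottery* consists of $n$ gains and $\bar n=N-n$ losses, whose sizes are
$$0\le\omega_1\le\dots\le\omega_n\qquad\text{and}\qquad x_1\ge\dots\ge x_{\bar n}\ge0 .$$
A zero outcome may be counted on either side.

### 2.1 Cumulative prospect theory

**Value function.** Fix $\alpha,\beta\in(0,1)$ and $\lambda>0$. A gain $\omega$ has value $\omega^\alpha$, and a loss of size $x$ has value $-\lambda x^\beta$. We put $q=1/(1-\alpha)$, so that $\alpha q+1=q$.

**Decision weights.** Let $W,\overline W\colon[0,1]\to[0,1]$ be continuous and strictly increasing, and let both fix $0$ and $1$. We assume that $W$ is *inverse S-shaped*: it is differentiable on $(0,1)$, and $W'$ decreases strictly up to some point $p_0\in[0,1]$ and increases strictly from $p_0$ on. No shape assumption on $\overline W$ is needed. The weights of the gains and losses are the positive numbers
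$$h_j=W\Big(\frac{n-j+1}{N}\Big)-W\Big(\frac{n-j}{N}\Big),\qquad \bar h_i=\overline W\Big(\frac iN\Big)-\overline W\Big(\frac{i-1}N\Big).$$
When $n$ increases by one, the list $(h_1,\dots,h_n)$ acquires a new first entry and is otherwise unchanged.

**CPT utility.** A buyer values a ticket at $U(\omega)-D(x)$, where
$$U(\omega)=\sum_{j=1}^n h_j\omega_j^\alpha,\qquad D(x)=\lambda\sum_{i=1}^{\bar n}\bar h_ix_i^\beta .$$

## 3 Formulation

Let $G=\sum_j\omega_j$ and $L=\sum_ix_i$ be the total gain and the total loss. The seller chooses $n$, $\omega$, and $x$ to solve
$$\max\ L-G\qquad\text{s.t.}\quad D(x)\le U(\omega).\tag{1}$$

The *problem on gains* asks for the cheapest way to give utility $v\ge0$ with $n\ge1$ gains. In the variables $y_j=\omega_j^\alpha$, it reads
$$\min\ \sum_{j=1}^ny_j^{1/\alpha}\qquad\text{s.t.}\quad 0\le y_1\le\dots\le y_n,\quad\sum_{j=1}^nh_jy_j=v.\tag{2}$$
The *problem on losses* asks for the largest $L$ subject to $D(x)=v$, for a given $\bar n\ge1$.

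## 4 Analysis and algorithms

We solve the problems on gains and losses in Sections 4.1 and 4.2. We combine them in Section 4.3 and give the algorithm in Section 4.4.

### 4.1 Analysis of the problem on gains

We begin with the index introduced in [1].

**Definition 1.** With the convention $h_{n+1}=\infty$, the *transitional index* is
$$J=J_n=\min\{j\in[n]\mid j\,h_{j+1}\ge h_1+\dots+h_j\}.$$
We also put
$$m=\frac{h_1+\dots+h_J}{J},\qquad g=(\underbrace{m,\dots,m}_{J},h_{J+1},\dots,h_n),\qquad A_n=\Big(\sum_{j=1}^ng_j^{\,q}\Big)^{1-\alpha}.$$

**Theorem 2** ([1, Theorem 6 and Corollary 7]). *Let $W$ be inverse S-shaped, $\alpha\in(0,1)$, and $v\ge0$. The unique optimal solution of (2) is*
$$y_j^*=\frac{v\,g_j^{\alpha q}}{A_n^{\,q}}\qquad(j\in[n]),$$
*and the optimal value is $(v/A_n)^{1/\alpha}$.*

To recover the form given in [1], put $H=h_1+\dots+h_J$. Then $A_n^q=J^{-\alpha q}\big(H^q+J^{\alpha q}\sum_{j>J}h_j^q\big)$, and hence
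$$y_j^*=\begin{cases}Y&(j\le J),\\ (Jh_j/H)^{\alpha q}\,Y&(j>J),\end{cases}\qquad Y=\frac{vH^{\alpha q}}{H^q+J^{\alpha q}\sum_{j>J}h_j^q}.$$
Substituting $y_j=\omega_j^\alpha$ and $v=U(\omega)$ expresses the theorem in terms of money.

**Corollary 3.** *Any $n$ gains with total $G$ satisfy $U(\omega)\le A_nG^\alpha$. Equality holds if and only if*
$$\omega_j=G\,(g_j/A_n)^q\qquad(j\in[n]).\tag{3}$$

The rest of this subsection proves Theorem 2. We call $h$ a *valley* if $h_1>\dots>h_s\le h_{s+1}\le\dots\le h_n$ for some $s\in[n]$. In a valley, $h_j\le\max\{h_i,h_l\}$ whenever $i\le j\le l$. The following observation, which corresponds to [1, Lemma 9], is all we need from $W$.

**Lemma 4.** *If $j\le n-2$ and $h_j\le h_{j+1}$, then $h_{j+1}<h_{j+2}$. In particular, $h$ is a valley.*

*Proof.* By the mean value theorem, $h_j=W'(\theta_j)/N$ with $\theta_1>\dots>\theta_n$. If $\theta_{j+1}\ge p_0$, then $h_j>h_{j+1}$. So $h_j\le h_{j+1}$ forces $\theta_{j+2}<\theta_{j+1}<p_0$, which gives $h_{j+1}<h_{j+2}$. ∎

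*Proof of Theorem 2.* The definition of $J$ gives
$$h_J\le m\le h_{J+1}.$$
The right inequality is the defining condition. The left one is trivial for $J=1$, and otherwise it follows from the failure of the condition at $J-1$. Thus the valley has stopped falling at $J$, and $g$ is nondecreasing.

Let $y$ be feasible, and let $k\le J$ be the first index with $h_k\le m$. For $j<k$, we have $h_j>m$ and $y_j\le y_k$. For $k\le j\le J$, we have $h_j\le\max\{h_k,h_J\}\le m$ and $y_j\ge y_k$. Hence $(h_j-m)(y_j-y_k)\le0$ for all $j\le J$. Since $\sum_{j\le J}(h_j-m)=0$, we obtain
$$\sum_jh_jy_j=\sum_jg_jy_j+\sum_{j\le J}(h_j-m)(y_j-y_k)\ \le\ \sum_jg_jy_j\ \le\ A_n\Big(\sum_jy_j^{1/\alpha}\Big)^{\alpha}.\tag{4}$$
The last step is Hölder's inequality with exponents $q$ and $1/\alpha$. So the objective is at least $(v/A_n)^{1/\alpha}$.

Hölder's inequality is tight exactly when $y_j=c\,g_j^{\alpha q}$ for some $c\ge0$. Such a vector is nondecreasing and is constant on $[J]$. It therefore makes all of (4) tight, with common value $cA_n^q$. It is feasible exactly when $c=v/A_n^q$, that is, when $y=y^*$. ∎

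**Remark 5.** The proof works for every valley of positive weights. This includes every positive sequence with a peak index in the sense of [1], and the constant weights of expected utility. For example, $h=(5,2,1,2,4,9)$ has $J=4$, $m=5/2$, and $k=2$.

### 4.2 Analysis of the problem on losses

For $\ell\in[\bar n]$ and $L>0$, let $x^{(\ell)}=(L/\ell,\dots,L/\ell,0,\dots,0)$ spread the total $L$ equally over $\ell$ tickets. Then
$$D(x^{(\ell)})=B_\ell L^\beta,\qquad\text{where}\quad B_\ell=\lambda\,\overline W(\ell/N)\,\ell^{-\beta}.$$

**Theorem 6.** *Let $x$ be a loss vector with total $L>0$. Either $x=x^{(\ell)}$ for some $\ell\in[\bar n]$, or $D(x)>B_\ell L^\beta$ for some $\ell\in[\bar n]$.*

Rescaling gives the result of [1, Section 4.2].

**Corollary 7.** *For $v>0$, the problem on losses has optimal value $(v/\min_{\ell\le\bar n}B_\ell)^{1/\beta}$. Its optimal solutions are the vectors $x^{(\ell)}$ with this total for which $B_\ell$ is smallest.*

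*Proof of Theorem 6.* Put $x_{\bar n+1}=0$ and $t_\ell=\ell(x_\ell-x_{\ell+1})/L\ge0$. Then $x=\sum_\ell t_\ell x^{(\ell)}$, and comparing totals gives $\sum_\ell t_\ell=1$. If $x$ is none of the $x^{(\ell)}$, at least two of the $t_\ell$ are positive. Since $D$ is strictly concave, Jensen's inequality gives $D(x)>\sum_\ell t_\ell B_\ell L^\beta\ge\min_\ell B_\ell L^\beta$. ∎

### 4.3 Analysis of the whole problem

The two sides interact only through the number
$$\rho=\max_{n\in[N-1]}\frac{A_n}{B_{N-n}}.\tag{5}$$

**Theorem 8.** *Under the assumptions of Section 2, the following hold for problem (1).*

*(i) Suppose that $\alpha<\beta$, and put*
$$L^*=\big(\rho\,(\alpha/\beta)^\alpha\big)^{1/(\beta-\alpha)},\qquad G^*=(\alpha/\beta)L^*.$$
*The maximum profit is $(1-\alpha/\beta)L^*$. A lottery is optimal if and only if $n$ attains the maximum in (5), all $N-n$ losses equal $L^*/(N-n)$, and the gains are given by (3) with $G=G^*$.*

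*(ii) If $\alpha=\beta$ and $\rho\le1$, the maximum profit is $0$.*

*(iii) In all other cases, the profit is unbounded.*

In case (i), formula (3) and Lemma 4 give
$$0<\omega_1=\dots=\omega_J\le\omega_{J+1}<\dots<\omega_n .$$
Together with the equal losses, this is the three-part structure of [1, Section 4.5]. The last part is empty when $J=n$.

*Proof.* We first note that $A_n<A_{n+1}$. Take the gains (3) with total $1$, which have utility $A_n$, and prepend a zero. The total and the utility do not change. The new vector has a zero entry, so the inequality of Corollary 3 for $n+1$ gains is strict.

Call a lottery *standard* if $n$ attains (5), its gains are given by (3) for some $G>0$, and its $N-n$ losses are equal with total $L=(\rho G^\alpha)^{1/\beta}$. Such a lottery is feasible, because $D(x)=B_{N-n}\rho G^\alpha=A_nG^\alpha=U(\omega)$. Its profit is
$$\varphi(G)=\rho^{1/\beta}G^{\alpha/\beta}-G .$$

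Now consider any feasible lottery. If $L=0$, its profit is at most $0$, and the zero lottery attains this value. If $L>0$, then $G>0$ and $n\in[N-1]$. With the index $\ell\le N-n$ from Theorem 6, we have
$$B_\ell L^\beta\le D(x)\le U(\omega)\le A_nG^\alpha\le A_{N-\ell}G^\alpha\le\rho B_\ell G^\alpha.\tag{6}$$
Hence $L-G\le\varphi(G)$. Equality makes every step of (6) tight. Then $x=x^{(\ell)}$, the gains satisfy (3), $n=N-\ell$, and $n$ attains (5). So equality holds only for standard lotteries.

It remains to maximize $\varphi$. If $\alpha>\beta$, it is unbounded. If $\alpha=\beta$, it equals $(\rho^{1/\beta}-1)G$. If $\alpha<\beta$, it is strictly concave, and $\varphi'(G)=0$ says that $G=(\alpha/\beta)L$ for $L=(\rho G^\alpha)^{1/\beta}$. These two equations give $L=L^*$ and $G=G^*$, with positive profit. ∎

**Remark 9.** Suppose that $n,\bar n\ge1$ are prescribed. By Corollaries 3 and 7, the optimal profit is $\sup_{G\ge0}\varphi(G)$ with $\rho$ replaced by $A_n/\min_{\ell\le\bar n}B_\ell$. The three profit formulas then hold with this replacement, which is the result of [1, Section 4.3].

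### 4.4 Linear-time algorithm

We count comparisons, arithmetic operations (including powers), and evaluations of $W$ and $\overline W$ at unit cost. As in [1], the key point is that the transitional index never moves back.

**Lemma 10.** *For $n\in[N-1]$, we have $J_{n+1}\ge J_n$.*

*Proof.* We may assume that $J_n\ge2$, so that $h_1>h_2$. The weights for $n+1$ gains form a valley $(h_0,h_1,\dots,h_n)$, and therefore $h_0>h_1$. Thus the condition defining $J_{n+1}$ fails at $1$.

Let $1\le j<J_n$. Then $jh_{j+1}<h_1+\dots+h_j$, so $h_i>h_{j+1}$ for some $i\in[j]$. Since $h_i\le\max\{h_0,h_{j+1}\}$, we get $h_{j+1}<h_0$. Adding the two inequalities yields $(j+1)h_{j+1}<h_0+\dots+h_j$. So the condition also fails at $2,\dots,J_n$. ∎

The following algorithm combines the scan of [1] with criterion (5). We write $w_t=W(t/N)$ and $d_t=w_t-w_{t-1}$, so that $h_j=d_{n+1-j}$.

> **Algorithm 1.**
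> 1. Compute the prefix sums $S_t=\sum_{i\le t}d_i^{\,q}$ for $0\le t\le N$, and set $J\leftarrow1$.
> 2. For $n=1,\dots,N-1$:
>    - while $J<n$ and $J\,d_{n-J}<w_n-w_{n-J}$, increase $J$ by one;
>    - store $J_n\leftarrow J$ and $A_n\leftarrow\big(J^{1-q}(w_n-w_{n-J})^q+S_{n-J}\big)^{1-\alpha}$.
> 3. Find $\rho$ and a maximizer $n$ in (5). Return the lottery of Theorem 8 in case (i), the zero lottery in case (ii), and "unbounded" in case (iii).

**Proposition 11.** *Algorithm 1 solves problem (1) in $O(N)$ operations.*

*Proof.* We have $h_1+\dots+h_J=w_n-w_{n-J}$ and $h_{J+1}=d_{n-J}$. So the inner loop runs exactly while the condition of Definition 1 fails. By Lemma 10 and induction, it starts at or below $J_n$ and therefore stops at $J_n$. The stored value of $A_n$ then agrees with Definition 1. The index $J$ is increased fewer than $N$ times in total, and the remaining work is linear. ∎

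## 5 Lottery design with ticket price constraint

A price cap $p>0$ adds the constraint $x_1\le p$. Theorem 2 is unaffected. The problem on losses has the following solution, found in [1, Section 5.1].

**Proposition 12.** *The capped problem on losses is feasible if and only if $0\le v\le\lambda p^\beta\,\overline W(\bar n/N)$. In that case, it has an optimal solution of the form*
$$x=(\underbrace{p,\dots,p}_{\ell_1},\underbrace{t,\dots,t}_{\ell_2-\ell_1},0,\dots,0),\qquad0\le\ell_1<\ell_2\le\bar n,\quad0\le t\le p,$$
*where $t$ is determined by $D(x)=v$.*

*Proof.* In the variables $z_i=x_i^\beta$, the constraints $p^\beta\ge z_1\ge\dots\ge z_{\bar n}\ge0$ define a simplex. Its $\ell$-th vertex, for $0\le\ell\le\bar n$, has $\ell$ entries $p^\beta$ followed by zeros. The function $D$ is linear in $z$ and equals $\lambda p^\beta\,\overline W(\ell/N)$ at this vertex. This gives the feasibility condition.

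The objective $\sum_iz_i^{1/\beta}$ is convex, so it is maximized at a vertex of the section $\{D=v\}$. Every vertex of a hyperplane section of a simplex lies on an edge of the simplex. The points on the edge between vertices $\ell_1$ and $\ell_2$ have the stated form. ∎

## 6 Conclusion and discussion

We have shown that the prize formula of Akiyama, Obara, and Kawase follows from the single display (4). Their characterization of the optimal uncapped lottery then follows from the chain (6). We have not revisited their algorithms for the capped problem or their experiments.

The role of each assumption is visible in the proof. The power value function supplies Hölder's inequality and the scaling behind (5). The shape of $W$ is used only to make the weights a valley. Some such condition is necessary: for $h=(1,2,1)$ we have $J=1$, and the formula of Theorem 2 is not even sorted. For general weights, the envelope method [4, 14] remains the appropriate tool.
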